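# Near-Optimal Separating Planes for Well-Separated Formations of Any Size

Claude

*Autonomous unpublished manuscript*

**Separating planes make the collision avoidance constraints of formation reconfiguration convex, but they exclude many collision-free trajectories. This paper bounds the resulting loss of optimality. Let $R$ be the collision avoidance radius and $D$ the minimum spacing of the initial and final formations, with $R/D$ sufficiently small. For linear relative dynamics, in deep space or in orbit, and boundary velocities that satisfy a braking-distance condition, we construct planes that require an extra control acceleration of only $O((R/D)^{2/11})$ times the acceleration scale of the maneuver. The fuel or energy of each spacecraft is then correspondingly close to what it would need if it flew alone. The bound holds for every assignment of targets and is independent of the number $N$ of spacecraft. For rest-to-rest maneuvers in deep space we give a second construction, based on a cubic division algebra. For a random assignment on a cubic grid, its relative loss in maneuver time, or in fuel or energy without a thrust bound, tends to zero as $N$ grows with $R/D$ fixed. It uses $O(1+\log N/\log(D/R))$ sets of planes, and this order is shown to be necessary. The constants are not optimized for flight use.**

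## I. Introduction

A formation reconfiguration carries a group of spacecraft from given initial states to individually assigned final states, with bounded thrust and with no two spacecraft ever closer than a distance $R$. Interferometers and distributed radars need such maneuvers whenever their baselines change, and proposed swarm missions would perform them with very many vehicles. Without the separation requirement, the problem splits into one small convex problem per spacecraft. With it, the problem is coupled and non-convex.

Several methods address this difficulty. In [1], Açıkmeşe, Scharf, Murray and Hadaegh place a plane between each pair of spacecraft during each time step and obtain a convex program. Their planes come from a heuristic, with no bound on the resulting cost. They list better planes, the choice of maneuver time and elliptical orbits as open directions. In [2] the avoidance decisions are made by mixed-integer programming, and in [3, 4] they are updated by sequential convex programming. In [5] an optimization over contacts handles a million vehicles in an experiment with sparse interactions. In [6] lattice plans are smoothed into provably feasible trajectories. Approximation guarantees are known for models without inertia: a constant factor in time for separated disks [7], a constant factor in path length [8], and near-optimal time for random instances on grids [9]. To our knowledge, no previous bound on the loss in fuel, energy or thrust is uniform in the number of spacecraft.

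In this paper, such bounds are proved for formations whose initial and final spacing $D$ is large compared with $R$. This assumption does not make conflicts rare. A mean-free-path estimate suggests that each spacecraft in a randomly permuted cubic formation meets about $(R/D)^2N^{1/3}$ others on its unconstrained path. In a reversal, all $N$ spacecraft meet at one point. We therefore resolve conflicts collectively. One construction merges spacecraft into a hierarchy of compact blocks. The other rounds their paths to an arithmetic family of motions, no two of which collide.

In summary, the paper makes three contributions. First, for general linear dynamics and under a braking-distance condition, the loss caused by suitably chosen planes tends to zero with $R/D$, relative to the scale of the maneuver and uniformly in $N$ (Theorem 1 and Corollary 1). Second, for random rest-to-rest reconfigurations of a cubic formation in deep space, the loss tends to zero as $N\to\infty$ even at a fixed small $R/D$ (Theorem 2). Third, the number of sets of planes used for these instances is optimal up to a constant factor (Theorem 3 and Corollary 2). In particular, no rule for choosing planes has a bounded cost ratio if the number of time steps is held fixed.

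Section II formulates the problem. Sections III and IV give the two constructions, Section V the lower bounds, and Section VI the conclusions. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $x_{ij}=x_j-x_i$. The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line. Running times count real arithmetic operations, roundings and evaluations of given trajectories.

## II. Reconfiguration with Separating Planes

In this section, we state the optimal control problem and its convex restriction.

### A. The Optimal Control Problem

The spacecraft are point masses with positions $r_j\in\mathbb R^3$ and dynamics
$$\ddot r_j=G(t)r_j+H(t)\dot r_j+u_j,\qquad j=1,\dots,N,\quad t\in[0,T].\tag{1}$$
The continuous matrices $G$ and $H$ vanish in deep space. Linearized motion about a circular or elliptical orbit also has this form. We write
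$$\chi=1+T\max_t\|H(t)\|+T^2\max_t\|G(t)\|.$$
The boundary, control and collision avoidance constraints are
$$r_j(0)=p_j,\quad \dot r_j(0)=v_j,\quad r_j(T)=q_j,\quad \dot r_j(T)=w_j,\tag{2}$$
$$\|u_j(t)\|\le U,\tag{3}$$
$$\|r_{ij}(t)\|\ge R,\qquad i\ne j.\tag{4}$$
We assume throughout that
$$\|p_{ij}\|\ge D,\qquad \|q_{ij}\|\ge D,\qquad i\neq j,\tag{5}$$
where $D\ge R$. The cost of spacecraft $j$ is $\phi_j=\int_0^T\|u_j\|^l\,dt$, with $l=1$ for fuel and $l=2$ for energy.

**Problem 1** *Minimize $\sum_j\phi_j$, or $\max_j\phi_j$, subject to (1)–(4).*

Let $\phi_j^*$ be the infimum of $\phi_j$ subject to (1)–(3) only. It is the cost of spacecraft $j$ flying alone.

### B. The Convex Restriction

Choose times $0=\tau_0<\dots<\tau_n=T$ and unit vectors $c_{ij}[k]$. Following [1], replace (4) by
$$c_{ij}[k]^Tr_{ij}(t)\ge R,\qquad t\in[\tau_{k-1},\tau_k],\quad k=1,\dots,n,\quad i<j.\tag{6}$$

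**Problem 2** *Minimize the cost of Problem 1 subject to (1)–(3) and (6).*

Problem 2 is convex, and its feasible set lies in that of Problem 1. A feasible point with every $\phi_j$ close to $\phi_j^*$ therefore shows that the optimum of Problem 2 is close to the global optimum of Problem 1. We call $n$ the number of *steps*. Steps may have unequal lengths, and the control need not be constant on a step.

A *move* from a configuration $(a_j)$ to a configuration $(b_j)$ is the motion $r_j=(1-\theta)a_j+\theta b_j$, where a common parameter $\theta$ increases from 0 to 1. Its *length* is $\max_j\|b_j-a_j\|$. It is *safe* if it satisfies (4).

**Lemma 1** *A move is safe if and only if there are unit vectors $c_{ij}$ with $c_{ij}^Ta_{ij}\ge R$ and $c_{ij}^Tb_{ij}\ge R$. These planes are then valid throughout the move.* ◇

**Proof:** The two inequalities extend to the segment from $a_{ij}$ to $b_{ij}$ by linearity. Conversely, take $c_{ij}$ in the direction of the point of this segment that is closest to the origin. ■

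## III. Plane Selection for General Orbits

As in [1], we start from trajectories planned without collision avoidance.

**Theorem 1** *Let reference trajectories $y_j$, with controls $\tilde u_j$ and costs $\tilde\phi_j$, satisfy (1) and (2). Suppose that $A>0$ satisfies*
$$\|\ddot y_j(t)\|\le A,\qquad \|v_{ij}\|^2\le A\|p_{ij}\|,\qquad \|w_{ij}\|^2\le A\|q_{ij}\|\tag{7}$$
*for all $i,j$ and almost all $t$. Let $0<\varepsilon\le1$ and $R\le\kappa\,\varepsilon^{11/2}D$. Then there are planes with*
$$n\le C\varepsilon^{-15/2}\log(2+AT^2/D)$$
*steps, and trajectories satisfying (1), (2) and (6), with the following property. For every $j$ there is an index $j^*$ such that*
$$\tilde\phi_{j^*}\le\tilde\phi_j,\qquad \|u_j(t)-\tilde u_{j^*}(t)\|\le\varepsilon\chi A\quad\text{for almost all }t.\tag{8}$$
*A randomized algorithm, whose output is always valid, finds them in expected time polynomial in $N$ and the bound on $n$.* ◇

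**Remark 1** The last two inequalities in (7) say that each pair's braking distance, at acceleration $A$, is at most half its separation. Some such condition is needed: in deep space, two spacecraft coasting head-on from distance $D$ at relative speed $V$ need a control acceleration of at least $RV^2/D^2$ to avoid each other.

For example, consider formations within distance $L$ of the reference point of a circular orbit of rate $\omega$, with $\omega T=O(1)$. Suppose the boundary velocities have size $O(\omega L)$ and are $O(\omega)$-Lipschitz functions of position. For references obeying (3), one can then take $A=O(U+\omega^2L)$ and $\chi=O(1)$, for every $N$. ◇

### A. Two Elementary Maneuvers

Given states $(x_0,\dot x_0)$ and $(x_1,\dot x_1)$ at the ends of an interval of length $\tau$, their *connector* is the $C^1$ interpolant with constant acceleration on each half of the interval. In quadratic B-spline form it is
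$$\beta_0x_0+\beta_1\left(x_0+\tfrac\tau4\dot x_0\right)+\beta_2\left(x_1-\tfrac\tau4\dot x_1\right)+\beta_3x_1.\tag{9}$$
The scalar weights $\beta_i(t)$ are nonnegative, sum to one, and satisfy $|\ddot\beta_i|\le C/\tau^2$. Connectors reproduce affine functions of time.

The next lemma rearranges spacecraft inside a small cube.

**Lemma 2** *Let $h\le\ell$ be powers of two. Any labeled configuration of distinct points of $h\mathbb Z^3\cap[0,\ell)^3$ can be taken to any other by a rest-to-rest motion $z_j(t)$ of duration $1/2$, with $\|z_j\|_\infty\le\ell$ and $\|\ddot z_j\|\le C\ell$. The motion satisfies (6) with $h/3$ in place of $R$ and with at most $1+18\log_2(\ell/h)$ steps, whose times depend only on $\ell/h$.* ◇

**Proof:** The case $\ell=h$ is trivial. Otherwise, extend the assignment to a permutation of all sites, and address each site by the $3\log_2(\ell/h)$ binary digits of its coordinates. By the theorem of Beneš [10], the permutation is a composition of permutations that each change only one prescribed digit. The digits are taken in a fixed order, each is used at most twice, and the factors are computable in polynomial time. Only the occupied sites need to be tracked, since each stage of the routing two-colors a union of two matchings on the spacecraft.

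Each factor consists of disjoint swaps over a distance $2^ih$ along one axis. We perform it in three moves.

1. Spacecraft going forward shift by $h/3$ along a second axis, and those going backward shift by $-h/3$.
2. These spacecraft translate by $\pm2^ih$.
3. They undo the shifts.

During the first and third moves, a coordinate in which two sites differ keeps a gap of at least $h/3$. During the second, two spacecraft either have constant relative position, of norm at least $h$, or keep a gap of at least $h/3$ along the second axis.

Fly each move with a bang-bang profile and a duration proportional to $(2^ih/\ell)^{1/2}$. These numbers have a bounded sum, so the accelerations are at most $C\ell$. ■

### B. Construction of the Trajectories

Scale time and length so that $T=A=1$. We construct $r_j=y_{j^*}+e_j$ with
$$\|e_j\|,\ \|\dot e_j\|,\ \|\ddot e_j\|\le C\varepsilon,\tag{10}$$
where $\varepsilon$ is any sufficiently small power of two. Since $u_j-\tilde u_{j^*}=\ddot e_j-Ge_j-H\dot e_j$, the theorem follows after decreasing $\varepsilon$ by a constant factor.

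Distant pairs are easy to separate. Suppose two trajectories satisfy (2) and have accelerations at most 2. If $\|p_{ij}\|\ge64\tau^2$ with $\tau\le1$, then (7) gives
$$\frac{p_{ij}^T}{\|p_{ij}\|}\,r_{ij}(t)\ge\|p_{ij}\|-t\|p_{ij}\|^{1/2}-2t^2\ge\frac D2,\qquad 0\le t\le\tau.\tag{11}$$
If $D\ge64$, the references themselves thus satisfy (6) with one step. Assume from now on that $D<64$, and set
$$t_k=2^{-k},\qquad \ell_k=\varepsilon^2t_k^2,\qquad \sigma_k=\varepsilon t_k^2,\qquad s=\kappa_1\varepsilon^{11/2}.$$
The small absolute constant $\kappa_1$ is fixed below. Let $m$ be the least integer with $m\ge2$ and $64t_m^2\le D$. Let $h$ be the power of two in $(D/4,D/2]$. Then $h\le512t_k^2$ for all $k\le m$. A *level-$k$ cube* is a half-open cell of the grid $\ell_k\mathbb Z^3$.

The following procedure gathers spacecraft with similar boundary states into blocks shrunk by the factor $s$. It rearranges each final block in flight and then disperses it. The tree of mergers resembles the dyadic constructions of branched transport [11].

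**Procedure 1**

1. Put $\hat p_j=h\lfloor p_j/h\rfloor$ and $\hat q_j=h\lfloor q_j/h\rfloor$. Since $\sqrt3h<D$, the $\hat p_j$ are distinct, and so are the $\hat q_j$.

2. Two spacecraft belong to the same *class* if their points $\hat p$ share a level-2 cube and their points $\hat q$ share a level-2 cube. In each class choose a leader of least reference cost. Let $j^*$ be the leader of the class of $j$, and put
$$a_j(t)=p_j-p_{j^*}+t(v_j-v_{j^*}).$$

3. For $2\le k\le m$, a *level-$k$ block* $B$ is the nonempty set of members of one class whose points $\hat p$ lie in one level-$k$ cube. Let $o_B$ be the lower corner of that cube. Choose a representative of $B$, namely the leader when $k=2$, and let $a_B$ be the representative's function $a_j$. For $k\ge3$, let $g_B\in\{0,1,2,3\}^3$ be the position of the cube within its level-$(k-1)$ cube. For $k=2$, let $g_B=0$.

4. Give each block an independent uniform vector $\zeta_B\in[0,1]^3$. For $j$ in the level-$k$ block $B$, define
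$$E_j^k(t)=a_B(t)+\sigma_k(9g_B+\zeta_B)+s(\hat p_j-o_B).\tag{12}$$

5. Give $e_j$ the value and derivative of $a_j$ at $t=0$, and those of $E_j^k$ at $t=t_k$ for $k=m,\dots,2$. Join consecutive states by connectors. This defines $e_j$ on $[0,1/4]$.

6. Define $e_j$ on $[3/4,1]$ in the same way in reversed time, starting from $(q_j,-w_j)$. Use the same classes, leaders and level-2 vectors $\zeta_B$, and new independent vectors at the other levels.

7. On $[1/4,3/4]$, put $e_j=\sigma_2\zeta_B+sz_j(t)$ for $j$ in class $B$. Here $z_j$ is the motion of Lemma 2, with $\ell=\ell_2$, from the position of $\hat p_j$ within its cube to that of $\hat q_j$ within its cube. If $\ell_2<h$, classes are singletons and $z_j=0$.

8. While one of the bad events defined below occurs, resample the vectors on which it depends. □

**Proof of Theorem 1:** The trajectories are $C^1$ and satisfy (2) by construction.

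• *Size of the correction.* If distinct points $\hat p_i,\hat p_j$ share a level-$k$ cube, then $h\le\ell_k$. Together with (7), this gives
$$\|p_{ij}\|\le4\ell_k,\qquad \|v_{ij}\|\le2\varepsilon t_k.\tag{13}$$
Hence, on $[0,t_k]$, the function $E_j^k-a_j$ has norm at most $C\varepsilon t_k^2$, and its derivative has norm at most $2\varepsilon t_k$. Applying (9) to $e_j-a_j$ gives $\|\ddot e_j\|\le C\varepsilon$ on $[0,1/4]$. The last quarter is symmetric, and Lemma 2 covers the middle interval.

Since $e_j(0)$ and $\dot e_j(0)$ are $O(\varepsilon)$, (10) follows for every choice of the $\zeta_B$. In particular $\|\ddot r_j\|\le2$, and (11) separates all pairs on $[0,t_m]$.

• *Pairs in one block.* Consider $I_k=[t_{k+1},t_k]$, with $2\le k<m$, and two spacecraft $i,j$ in one level-$k$ block. They have the same leader, so $r_{ij}=e_{ij}$. If they also share a level-$(k+1)$ block, then $r_{ij}=s\hat p_{ij}$ throughout $I_k$, and one plane gives clearance $sh$.

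Otherwise let $B\ni i$ and $B'\ni j$ be their level-$(k+1)$ blocks. After exchanging $i$ and $j$ if necessary, choose a coordinate in which $g_{B'}-g_B\ge1$. In that coordinate $\hat p_{ij}\ge h$, so the last two points in the representation (9) of $r_{ij}$ are at least $sh$.

In the first two points, the term $9\sigma_{k+1}(g_{B'}-g_B)$ contributes at least $9\sigma_{k+1}$. The $\zeta$ terms subtract at most $\sigma_{k+1}$, and so do the $s$ terms. By (13), for $\varepsilon\le1/16$, the terms $a_{B'}-a_B$ subtract at most
$$4\ell_k+\tfrac54t_{k+1}\cdot2\varepsilon t_k\le6\sigma_{k+1}.$$
What remains is at least $\sigma_{k+1}\ge\ell_k\ge h$. Since (9) is a convex combination, one plane gives clearance $sh$ throughout $I_k$.

• *Pairs in different blocks.* Now let $i,j$ lie in different level-$k$ blocks. If $\|p_{ij}\|\ge64t_k^2$, then (11) applies. Otherwise call their level-$(k+1)$ blocks *neighbors*. Put
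$$\rho_k=s\max\{\ell_k,h\}.$$
On $I_k$, each member of a level-$(k+1)$ block stays within $\rho_k$ of the representative in the maximum norm.

Representatives of neighbors start within $Ct_k^2$ of each other. By (7), their relative speed on $I_k$ is at most $Ct_k$. Divide $I_k$ into at most $Ct_k^2/\rho_k$ equal steps, on each of which their relative position changes by at most $\rho_k$.

The *bad event* of two neighbors is that their representatives are within $4\rho_k$, in the maximum norm, at the start of some step. If it does not occur, then on every step a coordinate plane separates the two blocks with clearance $\rho_k\ge sh$.

Fix a time in $I_k$ and a level-$(k+1)$ block $B$. By (9), the position of its representative contains $\zeta_B$ with coefficient $(\beta_0+\beta_1)\sigma_{k+1}$. It contains the vector of the parent block with coefficient $(\beta_2+\beta_3)\sigma_k$. One of these coefficients is at least $\sigma_{k+1}/2$, and neither vector affects a neighbor of $B$. Each bad event therefore has probability at most
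$$C\,\frac{t_k^2}{\rho_k}\left(\frac{\rho_k}{\sigma_k}\right)^3=C\varepsilon^{-3}\left(\frac{\rho_k}{t_k^2}\right)^2.\tag{14}$$

We next count neighbors. If $\hat p_i,\hat p_j$ share a level-2 cube, then (7) and (13) give $\|q_{ij}\|\le\|p_{ij}\|+\|v_{ij}\|+1\le2$. So at most $C\varepsilon^{-6}$ classes start in any one cube.

The cube of a neighbor of $B$ contains a point of $h\mathbb Z^3$ within $Ct_k^2$ of $o_B$. Counting either cubes or lattice points, there are at most $C(t_k^2/\max\{\ell_k,h\})^3=C(st_k^2/\rho_k)^3$ such cubes. By (14), the probabilities of the bad events of $B$ sum to at most
$$C\varepsilon^{-9}s^3\,\frac{t_k^2}{\rho_k}\le C\varepsilon^{-11}s^2=C\kappa_1^2.\tag{15}$$

• *The remaining intervals.* The last quarter is symmetric to the first. On $[1/4,3/4]$, Lemma 2 gives clearance $sh/3$ within each class, and (11) handles pairs with $\|p_{ij}\|\ge64$. Call two classes neighbors if they contain a pair with $\|p_{ij}\|<64$.

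The members of class $B$ stay within $\rho_2$, in the maximum norm, of $y_{j^*}+\sigma_2\zeta_B$. Using this point as the representative, we define steps and bad events as above. The estimates (14) and (15) hold with $k=2$.

• *Avoiding all bad events.* We use the Lovász local lemma, as was done for packet routing in [12]. Suppose finitely many events are determined by independent variables. Suppose also that, for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then resampling ends with no event occurring, and the expected number of resamplings is at most four times the sum of all the probabilities. This is the theorem of Moser and Tardos [13], with weights equal to twice the probabilities.

Each of our events depends on at most four vectors. Each vector affects only the events of its own block and of that block's children, of which there are at most 128 over both halves of the maneuver. By (15), the condition holds when $\kappa_1$ is small, and the expected number of resamplings is $O(Nm)$.

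All clearances are at least $sh/3\ge sD/12$, which is at least $R$ when $\kappa$ is small. The number of steps is at most $Cm/(s\varepsilon^2)$, and $m\le C\log(2+1/D)$. ■

A thrust margin converts Theorem 1 into a comparison with the global optimum.

**Corollary 1** *Suppose $U<\infty$ and that each spacecraft, flying alone, can satisfy (1) and (2) with $\|u_j\|\le(1-\mu)U$, where $0<\mu\le1$. Let (7) hold for all trajectories satisfying (1)–(3). If $0<\varepsilon\le 1$, $\varepsilon\chi A\le\mu U$ and $R\le\kappa\varepsilon^{11/2}D$, then there are planes as in Theorem 1 for which Problem 2 has a feasible point with*
$$\phi_j\le\phi_j^*+\frac{3\varepsilon\chi A}{\mu U}\,U^lT,\qquad j=1,\dots,N.$$
◇

**Proof:** Put $\theta=\varepsilon\chi A/(\mu U)$. Let $\tilde u_j$ be $1-\theta$ times an optimal single-spacecraft control plus $\theta$ times the control with margin. Then $\|\tilde u_j\|\le U-\varepsilon\chi A$ and $\tilde\phi_j\le\phi_j^*+\theta U^lT$. By (8), the controls $u_j$ satisfy (3), and $\phi_j\le\tilde\phi_j+l\,U^{l-1}\varepsilon\chi AT$. ■

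**Remark 2** In deep space, if the reference controls are piecewise constant, so are the controls of Theorem 1. Restricting Problem 2 to such controls on a common grid gives a second order cone program that contains this solution, because nonnegativity of a quadratic on an interval is representable by cone constraints. ◇

## IV. Plane Selection for Rest-to-Rest Maneuvers in Deep Space

In this section $G=H=0$, $v_j=w_j=0$, and $D/R$ exceeds a sufficiently large absolute constant. The maneuvers are sequences of safe moves. By Lemma 1, each move needs one set of planes.

### A. A Dense Family of Non-Colliding Motions

**Lemma 3** *There are an absolute constant $\gamma>0$ and a set $S\subset\mathbb R^3\times\mathbb R^3$ with two properties.*

1. *Any $(x,y)$ can be rounded, in a constant number of operations, to some $(a,d)\in S$ with $\|a-x\|\le1$ and $\|d-y\|\le1$.*
2. *Distinct points of $S$ satisfy $\|(a-a')\times(d-d')\|\ge\gamma$.* ◇

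**Remark 3** The matrices in the proof form an order in a classical cyclic division algebra. Lattices of this kind, with determinants bounded away from zero, are used in space-time coding [14, 15]. Discarding a bounded coordinate of a lattice is the cut-and-project construction [16]. ◇

**Proof:** Let $\xi=2\cos(2\pi/7)$, a root of $x^3+x^2-2x-1$, and let $\mathcal O=\mathbb Z[\xi]$. Denote by a prime the automorphism $\xi\mapsto\xi^2-2$, which has order three. The matrices
$$X=\begin{bmatrix}x&y&z\\2z'&x'&y'\\2y''&2z''&x''\end{bmatrix},\qquad x,y,z\in\mathcal O,$$
form a lattice of full rank in $\mathbb R^{3\times3}$. In terms of the field norm and trace,
$$\det X=\mathrm{Nm}(x)+2\,\mathrm{Nm}(y)+4\,\mathrm{Nm}(z)-2\,\mathrm{Tr}(xy'z'')\in\mathbb Z.$$

The cubic is irreducible modulo 2, so $\mathrm{Nm}(x)$ is odd unless $x\in2\mathcal O$. Given $X\ne0$, divide by a power of two so that $x,y,z$ are not all in $2\mathcal O$. There are three cases.

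- If $x\notin2\mathcal O$, the determinant is odd.
- If $x\in2\mathcal O$ and $y\notin2\mathcal O$, it is 2 modulo 4.
- If $x,y\in2\mathcal O$, it is 4 modulo 8.

Hence $|\det X|\ge1$ for every nonzero $X$ in the lattice.

Scale the lattice so that rounding coordinates in a fixed basis changes each column by at most 1. Nonzero elements then have $|\det X|\ge2\gamma$ for some $\gamma>0$. Let $S$ consist of the pairs $(a,d)$ such that some lattice matrix $[a\ d\ f]$ has $\|f\|\le1$. Rounding a matrix whose third column is zero proves the first property. The second follows from
$$2\gamma\le\big|\big((a-a')\times(d-d')\big)^T(f-f')\big|\le2\,\|(a-a')\times(d-d')\|.\qquad■$$

Write $S(\alpha,\beta)=\{(\alpha a,\beta d):(a,d)\in S\}$ and $K_0=\max\{1,36/\gamma\}$. Give the spacecraft distinct points $(a_j,d_j)\in S(\alpha,\beta)$, and call the move from $(a_j)$ to $(a_j+d_j)$ a *flight*. If $\|d_j\|\le2\Lambda$ for all $j$ and $\alpha\beta\ge K_0R\Lambda$, then
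$$\|a_{ij}+\theta d_{ij}\|\ge\frac{\|a_{ij}\times d_{ij}\|}{\|d_{ij}\|}\ge\frac{\gamma\alpha\beta}{4\Lambda}\ge9R\qquad\text{for all }\theta.\tag{16}$$

### B. The Reconfiguration Algorithm

A flight ends near the targets. The next lemma removes the remaining error by successively shorter flights.

**Lemma 4** *Suppose $\|b_{ij}\|\ge9R$ for $i\ne j$ and $\|b_j-q_j\|\le\rho$ for all $j$. Then $(b_j)$ can be taken to $(q_j)$ by at most*
$$C\left(1+\frac{\log(2+\rho/D)}{\log(D/R)}\right)$$
*safe moves. The square roots of their lengths sum to at most $C\sqrt\rho$.* ◇

**Proof:** If $\rho\le D/4$, the direct move keeps all distances at least $D/2$. Otherwise we perform a round of three moves.

The first move spreads the spacecraft. Partition space into cubes of side $\rho$. By (5), a cube contains at most $C(\rho/D)^3$ of the $b_j$. Its concentric cube of side $\rho/2$ therefore contains equally many sites with spacing $D'=\kappa D\le D/8$. Within each cube, assign the spacecraft to these sites $x_j$ so as to minimize the sum of squared distances.

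As observed in [17], exchanging two spacecraft of one cube shows that $b_{ij}^Tx_{ij}\ge0$. Their distance during the move is thus at least $\min\{9R,D'\}/\sqrt2\ge R$. Spacecraft in different cubes are at distance at least
$$\max\{\theta\rho/2,\ 9R-4\theta\rho\}\ge R.$$
So the move is safe. Afterwards all spacings are at least $D'$, and $\|q_j-x_j\|\le3\rho$.

Now put $\alpha=D'/4$ and $\beta=3K_0R\rho/\alpha$. Since $D/R$ is large, $\beta\le\rho$. Round $(x_j,q_j-x_j)$ to $(a_j,d_j)\in S(\alpha,\beta)$. The second move goes to $(a_j)$. It keeps distances at least $D'/2\ge R$, so in particular the rounded points are distinct. The third move is the flight, to which (16) applies with $\Lambda=3\rho$.

The three moves have length at most $6\rho$. They leave spacings of at least $9R$ and an error of at most $\alpha+\beta$. This error is either at most $D/4$, or at most $2\beta\le(R/D)^{1/2}\rho$. Iterating gives both bounds. ■

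By the *random cubic instance* we mean the following. The $p_j$ are the $N=\nu^3$ points of a cubic grid of spacing $D$, and the $q_j$ are a uniformly random permutation of the same points.

**Theorem 2** *Under the assumptions of this section, let $L=\max_j\|q_j-p_j\|$ and consider either of two cases.*

*(a) The formations and the assignment are arbitrary, subject to (5) and $L\ge D/4$. Put*
$$\eta=(R/D)^{1/2}+(R/L)^{1/4}\le3(R/D)^{1/4}.$$

*(b) The instance is the random cubic instance, with $N$ larger than an absolute constant. Put $\eta=(\log N/N)^{1/12}$. The conclusions then hold with probability at least $1-1/N$.*

*A deterministic algorithm, polynomial in $N$ and $\log(2+L/D)$, finds a maneuver of*
$$n\le C\left(1+\frac{\log(2+L/D)}{\log(D/R)}\right)$$
*safe moves with the following properties.*

1. *For any finite $U$, it can be flown under (3) in time $(1+C\eta)\,2\sqrt{L/U}$. No maneuver takes less than $2\sqrt{L/U}$.*
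2. *For any $T$, with $U=\infty$, it can be flown with $\phi_j\le\phi_j^*+C\eta\max_i\phi_i^*$ for all $j$. In case (b), also $\sum_j\phi_j\le(1+C\eta)\sum_j\phi_j^*$.* ◇

If $L<D/4$, the direct move is already safe.

**Proof:** In both cases we construct one main flight with $\|d_j-(q_j-p_j)\|\le C\eta^2L$. We add auxiliary moves, the square roots of whose lengths sum to at most $C\eta\sqrt L$.

• *Case (a).* Put $\alpha=\min\{D/4,\sqrt{RL}\}$ and $\beta=K_0RL/\alpha$. Then $\alpha\le\beta\le C\eta^2L\le L$. Round $(p_j,q_j-p_j)$ to $(a_j,d_j)\in S(\alpha,\beta)$. The move from $(p_j)$ to $(a_j)$ keeps distances at least $D/2$. The flight satisfies (16) with $\Lambda=L$. Lemma 4, with $\rho=2\beta$, completes the maneuver.

• *Case (b).* For small $\kappa$ and large $N$, at most $N/100$ grid points lie within $\kappa\nu D$ of a given one. The probability that at least half of the spacecraft have such a target is at most $2^N50^{-N/2}$. Outside this event,
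$$\kappa\nu D\le L\le\sqrt3\,\nu D,\qquad \sum_j\phi_j^*\ge\kappa N\max_j\phi_j^*.\tag{17}$$

Put $\rho=D\nu^{1/2}(\log N)^{1/6}$, so that $\rho\le C\eta^2L$. Partition $\mathbb R^3\times\mathbb R^3$ into boxes of side $\rho$. If $(p_j,q_j-p_j)$ lies in a given box, then $p_j$ and $q_j$ lie in two fixed sets of at most $Q=C(\rho/D)^3$ grid points each. The probability that at least $x$ spacecraft do so is at most
$$\binom Qx\left(\frac QN\right)^x\le\left(\frac{C\log N}{x}\right)^x.$$
At most $N^2$ boxes can be occupied by any assignment. With probability at least $1-1/(2N)$, every box therefore holds at most $C\log N$ spacecraft.

Put $\alpha=\sqrt{K_0RL}$. Rounding the centers of disjoint boxes of side $3\alpha$ produces, in each box of side $\rho$, at least
$$\lfloor\rho/(3\alpha)\rfloor^6\ge\kappa(D/R)^3\log N$$
points of $S(\alpha,\alpha)$. Since $D/R$ is large, each spacecraft can be given its own point in its own box.

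The resulting flight satisfies (16) with $\Lambda=L$. It starts within $2\rho$ of $(p_j)$ and ends within $4\rho$ of $(q_j)$. Apply Lemma 4 at its end and, in reversed time, at its start.

• *Costs.* Under (3), a rest-to-rest displacement $x$ takes minimum time $2\sqrt{x/U}$, and a move of length $x$ can be flown in this time. This proves the first property.

For the second, $\phi_j^*$ equals $2\|q_j-p_j\|/T$ for fuel and $12\|q_j-p_j\|^2/T^3$ for energy. Fly an auxiliary move of length $x$ in time $T\sqrt{x/L}$, with acceleration at most $4L/T^2$. Together these moves take time at most $C\eta T\le T/2$. They cost each spacecraft at most $C\eta\max_i\phi_i^*$.

Use the remaining time for the main flight. For energy, take the cubic profile. For fuel, take two burns that each last a fraction $\eta$ of the flight. Its cost to spacecraft $j$ is at most $\phi_j^*+C\eta\max_i\phi_i^*$. The statement about the sum follows from (17). ■

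## V. Lower Bounds

### A. Dependence on the Spacing

The worst-case loss cannot tend to zero unless $R/D$ does, so the randomness in Theorem 2(b) is needed. The example is a large version of the exchanges simulated in [1].

**Lemma 5** *Let the $p_j$ form a cubic grid of $N\ge8$ points with spacing $D$, centered at the origin, and let $q_j=-p_j$. In deep space with $U=\infty$, every collision-free rest-to-rest maneuver has total energy at least $(1+\kappa(R/D)^2)\sum_j\phi_j^*$.* ◇

**Proof:** The unconstrained optima $y_j$ are cubics with $y_j(T/2)=0$. The difference $e_j=r_j-y_j$ has zero boundary data. Integration by parts and the Cauchy–Schwarz inequality give
$$\phi_j-\phi_j^*=\int_0^T\|\ddot e_j\|^2dt\ge\frac{\|r_j(T/2)\|^2}{T^3}.$$
By (4) and a volume comparison, $\sum_j\|r_j(T/2)\|^2\ge\kappa R^2N^{5/3}$. On the other hand, $\sum_j\phi_j^*\le CD^2N^{5/3}/T^3$. ■

### B. Dependence on the Number of Steps

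We compare the number of assignments with the number of possible steps. A similar comparison is made in [18] for modular robots, where each robot has boundedly many options per step. Here a spacecraft may cross the whole formation in one step, so the bound must come from collision avoidance. The next lemma obtains it by a variant of the Kleitman–Winston method [19].

Consider the affine paths $a:[0,1]\to\mathbb R^3$ with both endpoints in $\{0,\dots,M-1\}^3$. Call distinct paths $a,b$ *adjacent* if $\|a(\theta)-b(\theta)\|_\infty\le1$ for some $\theta$.

**Lemma 6** *There are at most $(CM^3/P)^{8P}$ sets of $P\ge 1$ pairwise non-adjacent paths.* ◇

**Proof:** We first show that any set $X$ of $KM^3$ paths, with $K\ge8^6$, contains a path adjacent to at least $K^{7/6}/32$ others in $X$.

At each $\theta$ the paths occupy at most $M^3$ unit cells. Hence at least $|X|(K-1)$ ordered pairs of distinct paths share a cell. Let $\tau(a,b)$ be the measure of the set of $\theta$ with $\|a(\theta)-b(\theta)\|_\infty\le1$. Integrating over $\theta$, we find $a\in X$ with
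$$\sum_{b\in X\setminus\{a\}}\tau(a,b)\ge K-1.$$

Put $w=K^{1/6}/4\ge2$. At most $(3w)^6\le K/4$ paths have both endpoints within $w$ of those of $a$ in the maximum norm. Any other path $b$ adjacent to $a$ has relative slope at least $w-1\ge w/2$ in some coordinate, so $\tau(a,b)\le4/w$. The degree of $a$ is thus at least $(K/2)(w/4)=K^{7/6}/32$.

Now fix $0<z\le1$. Let $Z(X)=\sum_Iz^{|I|}$, where $I$ ranges over the subsets of $X$ that have no adjacent pair. For a large absolute constant $C_1$, define
$$f(x)=\min\{z,\ C_1(M^3/x)^{8/7}\},\qquad F(x)=\sum_{i=1}^xf(i).$$

We prove $Z(X)\le e^{F(|X|)}$ by induction on $x=|X|$. Let a path have the maximum degree $\Delta$ in $X$, and split the sum according to whether $I$ contains it. Since $f$ is non-increasing,
$$Z(X)\le e^{F(x-1)}+ze^{F(x-1-\Delta)}\le e^{F(x-1)}\left(1+ze^{-\Delta f(x)}\right).$$
It suffices to show that $ze^{-\Delta f(x)}\le f(x)$. This is clear if $f(x)=z$. Otherwise $K=x/M^3$ exceeds $C_1^{7/8}\ge8^6$, and
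$$\Delta f(x)\ge\frac{C_1}{32}K^{1/42}\ge\frac87\log K\ge\log\frac1{f(x)}.$$
This completes the induction.

Summing $f$ gives $F(x)\le CM^3z^{1/8}$ for all $x$. The number of sets in the lemma is therefore at most $z^{-P}\exp(CM^3z^{1/8})$. It is zero unless $P\le M^3$, and in that case we take $z=(P/M^3)^8$. ■

**Theorem 3** *Fix $N\ge3$ initial sites and $N$ target sites, each set having spacing at least $R$. Fix an integer $n\ge1$ and a cube of side*
$$W\le\kappa R\,N^{1/3+1/(24n)}.$$
*Assign the targets uniformly at random. With probability at least $1-2^{-N/2}$, every maneuver that realizes the assignment and satisfies (6) with $n$ steps takes more than half of the spacecraft outside the cube. This holds for any dynamics, and the times and planes may depend on the assignment.* ◇

**Proof:** Suppose that $P=\lceil N/2\rceil\ge2$ spacecraft stay in the cube. Then $W\ge R/2$. By Lemma 1, the moves between their configurations at $\tau_0,\dots,\tau_n$ are safe.

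Take $R/10$ as the unit of length, and round these configurations down to a grid $\{0,\dots,M-1\}^3$ aligned with the cube, where $M\le12W/R$. Rounding changes each coordinate of a relative position by less than 1. Each step therefore gives a set of $P$ pairwise non-adjacent paths.

The paths of one step have distinct starting points and distinct end points. The $n$ unlabeled sets thus chain together uniquely, and they determine $P$ pairs consisting of an initial site and its target. A random assignment contains $P$ prescribed pairs with probability at most $1/P!\le(e/P)^P$. By Lemma 6, the probability that such a maneuver exists is at most
$$\left[\left(\frac{CM^3}{P}\right)^{8n}\frac eP\right]^P.$$
Since $M^3\le(12\kappa)^3N^{1+1/(8n)}$, the bracket is at most $1/2$ when $\kappa$ is small. ■

**Corollary 2** *Consider the random cubic instance, rest-to-rest in deep space with $U=\infty$, and let $\Theta\ge1$. With probability at least $1-2^{-N/2}$, every choice of times and planes for which Problem 2 has a feasible point with $\sum_j\phi_j\le\Theta\sum_j\phi_j^*$ satisfies*
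$$n\ge\frac{\log N}{24\log(C\Theta D/R)}.$$
◇

**Proof:** At least half of the spacecraft have $\phi_j\le2\Theta\max_i\phi_i^*$. A spacecraft starting at rest stays within $T\int_0^T\|u_j\|\,dt$ of its initial position. For either cost, these spacecraft therefore stay in a fixed cube of side $C\Theta N^{1/3}D$. Apply Theorem 3 with the largest positive integer $n$ below the stated bound, if there is one. A maneuver with fewer steps can be subdivided to have $n$ steps. ■

For the random cubic instance with $N$ and $D/R$ large, Theorem 2(b) and Corollary 2 match. With $O(1+\log N/\log(D/R))$ steps the cost ratio tends to one, and this order is necessary even for a bounded ratio. With $n$ and $D/R$ fixed, Problem 2 is, with high probability, either infeasible or suboptimal by a power of $N$ for every choice of planes.

## VI. Conclusions

In this paper, we showed that separating planes can be chosen so that the convex reconfiguration problem is nearly optimal for well-separated formations of any size. For general linear dynamics and under a braking-distance condition, the loss relative to the scale of the maneuver is bounded by a power of $R/D$. For random rest-to-rest reconfigurations of a cubic formation in deep space, it vanishes as the formation grows at fixed spacing. For these instances we also determined the necessary number of steps up to a constant factor.

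Several questions remain. The constants are large, and the worst-case exponents of Theorems 1 and 2 do not match Lemma 5. The worst-case errors are measured against the largest scale in the formation, so they give a relative bound on total cost only when the average spacecraft's cost is of that scale. Finally, we do not know whether the vanishing loss at fixed spacing in Theorem 2(b) extends from deep space to orbit.
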